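# What syntactic homogeneity says about strings

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Fulop (2003) conjectured that human languages, viewed as sets of syntactic trees labeled by lambda terms, are *syntactically homogeneous*. We ask which sets of strings admit such an analysis. For a vocabulary of $m$ words we give a number $N=\log_2 m-\frac12\log_2\log_2 m+O(1)$ with the following property. Every context-sensitive language with no sentence shorter than $N$ has a homogeneous grammar, with finitely many parts of speech, over a permitted multimodal logic chosen to suit the language. The threshold is optimal up to an additive constant. For an arbitrary context-sensitive language, the existence of a homogeneous grammar depends on finitely many sentences and is decidable. In the base logic NL the constraint is stronger. We characterize the string languages of homogeneous NL grammars, and show that belonging to this class is decidable for regular languages and undecidable for context-free ones. Terms are those of cut-free proofs, and Fulop's second condition, finite illustratability, is not imposed.

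## 1 Introduction

Fulop (2003) turned the Structuralist idea of a part of speech into a condition on languages of term-labeled trees (TLTs). A language is syntactically homogeneous when any two phrases that occupy the same position, in the syntactic tree and in the semantic term alike, can be exchanged. He offered this as the main ingredient of a characterization of possible human languages, one that would cut across the Chomsky hierarchy.

Trees and terms, however, are supplied by the analyst. So we ask what homogeneity predicts about the sentences themselves: *which string languages have a homogeneous grammar?* To our knowledge the question has not been studied. The later development of the proposal (Fulop, 2010) concerns learning, and what is known about generative capacity leaves homogeneity out of account. NL grammars generate the context-free languages (Buszkowski, 1986). Multimodal grammars are Turing-complete in general (Carpenter, 1999), and generate the context-sensitive languages when their structural rules are non-expanding (Moot, 2002; for recent bounds see Moot, 2026).

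Homogeneity is a relative of the subtree exchange property that characterizes the deterministic top-down languages among the regular tree languages (Virágh, 1981; Martens et al., 2008). That property costs no string languages, because node labels can name the productions of a context-free grammar (Gécseg and Steinby, 1984). A TLT has no node labels. We show that repeated type raising can take their place everywhere except along the path from the root of the term to its head word. Our results come from determining how much room this one path offers.

If the logic may be any of those Fulop permits, there is a great deal of room. A context-sensitive language has a homogeneous grammar just when its sentences below a logarithmic threshold can be analyzed without overgenerating. For a vocabulary of a million words, every context-sensitive language whose sentences have at least 21 words qualifies. In NL the constraint affects sentences of every length. We give an inductive description of the string languages that satisfy it, and a procedure that decides whether a regular language is among them.

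## 2 Term-labeled trees and plain lexicons

Fix a nonempty finite vocabulary $V$ of $m$ words. String languages are subsets of $V^+$. A node of a binary word tree has an address $\pi\in\{1,2\}^*$, with 1 for left and 2 for right. A *leaf* is a pair $(\pi,a)$ of an address and a word. The *height* of a tree is the greatest length of an address in it.

A *TLT* is a word tree together with a closed, linear, $\beta$-normal term of the atomic type $s$, in which each leaf contributes one constant and every subterm contains a constant or a free variable. To record which constant belongs to which word occurrence, we use the leaves themselves as constants. The term then determines the whole TLT. It has the shape $hM_1\cdots M_j$ with $j\ge0$, and we call the leaf $h$ its *head*. The *yield* of a set of TLTs is the set of strings that its trees spell.

Subterms have addresses $\alpha\in\{0,1,2\}^*$, with 0 for the body of an abstraction, 1 for a function and 2 for an argument. The pair $(\alpha,\pi)$ is a *focus* of a TLT if the subterm at $\alpha$ is closed and its constants are exactly the leaves under the node $\pi$. This subterm and subtree make up a *form*, and the rest of the TLT is a *usage*. Unwinding Fulop's definition, two usages are shape-equivalent just when they have the same focus.

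For a set $T$ of TLTs, let $T(\alpha,\pi)$ be the set of forms found at $(\alpha,\pi)$. The set $T$ is *homogeneous* if each of these forms fits each usage with that focus. Equivalently:

> If $M,M'\in T$ both have the focus $(\alpha,\pi)$, then replacing the subterm of $M$ at $\alpha$ by that of $M'$ gives a member of $T$.

The nonempty sets $T(\alpha,\pi)$ are then the *parts of speech*. The exchange is automatically harmless if the two forms are equal, or if the two usages are.

**1 EXAMPLE** No homogeneous set has the yield $\{aa,bb,cc\}$. The head of a two-word sentence has the focus $(1,1)$ or $(1,2)$. Two of the three sentences therefore have their heads at the same focus, and exchanging them gives a string such as $ab$.

A *permitted* logic extends NL (Lambek, 1961) by finitely many families of slashes, unary modalities $\Diamond_x,\Box_x$ with brackets $\langle\cdot\rangle_x$, and structural rules. Every structural rule must be licensed by a modality and preserve Cut-elimination and the subformula property, and there is a bound on the number of modal operators prefixed to a subformula. Since the terms are to be linear, we take structural rules to be linear: each structure variable occurs once on each side.

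A grammar generates the Curry–Howard terms, modalities being ignored, of the cut-free proofs of $\Gamma\Rightarrow s$, where $\Gamma$ is a word tree with lexical types at its leaves. It makes no difference below whether axioms are restricted to atoms. The grammar is *homogeneous* if this set of TLTs is. We write $\Gamma\to\Delta$ when a structural rule leads from a conclusion with antecedent $\Gamma$ to a premise with antecedent $\Delta$.

Our grammars all have lexicons of one simple kind. Reserve an atom $p$ and a family of slashes with structural connective $\bullet$. In NL this is the only family; otherwise it is distinct from the base family, whose structures we write $[\Gamma,\Delta]$. Raising is defined on types and terms by
$$\uparrow C=p/_\bullet(C\backslash_\bullet p),\qquad \uparrow M=\lambda k.\,kM .$$
Observe that $M$ has the address $02$ in $\uparrow M$.

An *argument type* is a type $\uparrow^c q$, where $c\ge0$ and $q\ne p$ is an atom. A *plain type* is an atom other than $p$, or a type $A/C$ or $C\backslash A$ of the base family with $A$ plain and $C$ an argument type. A lexicon is *plain* if each of its types is $A$ or $\Diamond_x\Box_yA$ with $A$ plain.

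Given a choice of a lexical type for each leaf, we define *plain terms* and their *deep structures* together.

1. A leaf with lexical type $A$ or $\Diamond_x\Box_yA$ is a plain term of type $A$. Its deep structure is $A$ or $\langle\Box_yA\rangle_y$ respectively.
2. If $M$ has the plain type $A/C$ or $C\backslash A$, and $M'$ has type $C$, then $MM'$ has type $A$. Its deep structure is $[D(M),D(M')]$ or $[D(M'),D(M)]$ respectively.
3. If $M$ has the argument type $C$, then $\uparrow M$ has type $\uparrow C$, and $D(\uparrow M)=D(M)$.

The *surface structure* is the word tree with $A$ or $\langle\Box_yA\rangle_x$ at each leaf. In both structures, leaves retain their identity as occurrences.

**2 LEMMA** *Suppose that the lexicon is plain, that no structural rule mentions $\bullet$, and that no rule has a bare variable as its left side. Then a TLT $M$ is generated if and only if, for some choice of lexical types, $M$ is a plain term of type $s$ and its surface structure rewrites to $D(M)$.*

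*Proof.* For sufficiency, induction gives a cut-free proof with term $M$ and antecedent $D(M)$. Structural steps and $\Diamond L$ complete it.

For necessity, note that diamonds occur only as main connectives of lexical types. We may therefore replace $\Diamond_x\Box_yA$ by $\langle\Box_yA\rangle_x$ throughout the proof and drop the $\Diamond L$ steps. Translate the result into a natural deduction with the same term. Boxes are only eliminated in it. We show by induction on a closed normal term $M$ that if $\Delta\vdash M:C$, with $C$ an argument type, then $M$ is plain of type $C$ and $\Delta\to^*D(M)$.

Suppose $M=wM_1\cdots M_i$. The deduction starts from the axiom for $w$, eliminates its box if it has one, and eliminates $i$ slashes, with structural steps interspersed. Each $M_l$ is closed and has an argument type. The claim follows from the induction hypothesis, since rewriting is closed under contexts.

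Suppose $M=\lambda k.M'$. Then $C=\uparrow C'$, and for some $\Delta'$ we have $\Delta\to^*\Delta'$ and $\Delta'\bullet k\vdash M':p$. No lexical type has the final result $p$, so $M'=kM''$. Hence $\Delta'\bullet k\to^*\Delta''\bullet k$, where $\Delta''\vdash M'':C'$. No rule applies at the root or at $k$, so $\Delta'\to^*\Delta''$. Now apply the induction hypothesis to $M''$. $\square$

## 3 Homogeneity and short sentences

Let $r$ be the least positive integer with $r\binom{2r}{r}\ge m$, and put $N=2r+1$. Since $r\binom{2r}r=\Theta(\sqrt r\,4^r)$,
$$N=\log_2m-\tfrac12\log_2\log_2m+O(1).$$
For $m=10^6$ we get $N=21$.

A *marked word* is a word carrying neither, one, or both of the marks *first* and *last*. We assign pairwise distinct positive integers $c(\cdot)$, called *codes*, to the following finitely many objects:

- the nonempty sets of leaves whose addresses have length at most $N-2$;
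- the pairs $(u,i)$ with $u\in V^{2r}$ and $1\le i\le r$;
- the marked words.

The *chain* of the terms $x_1,\dots,x_n$ is $x_1(x_2(\cdots(x_n)))$. For a set $B$ of leaves as above, let $\mathrm{Arg}(B)$ be the chain of its members, taken from left to right, raised $c(B)$ times. A TLT of height at most $N-2$ is *flat* if it has the shape $h\,\mathrm{Arg}(B_1)\cdots\mathrm{Arg}(B_j)$. There are finitely many flat TLTs.

**3 PROPOSITION** *For every $L\subseteq V^+$, conditions (b) and (c) below are equivalent. If $L$ is context-sensitive, all three are equivalent.*

*(a) $L$ is the string language of a homogeneous grammar over a permitted logic, with finitely many parts of speech.*

*(b) $L$ is the yield of a homogeneous set of TLTs.*

*(c) There is a homogeneous set $S$ of flat TLTs whose yield is contained in $L$ and includes every sentence of $L$ with fewer than $N$ words.*

Clearly (a) implies (b). Lemmas 4 and 6 prove that (b) and (c) are equivalent. The next section derives (a) from (c).

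Call a term address *outer* if it is of the form $1^i$ or $1^i2(02)^c$. In a flat TLT, every other address of a closed subterm begins with $1^i2(02)^c$ followed by 1 or 2. We call such an address *inner*. An inner address has passed through all the raisings of an argument, so it reveals the code $c$ of that argument.

**4 LEMMA** *Condition (b) implies condition (c).*

*Proof.* Let $T$ be homogeneous with yield $L$, and let $T'$ consist of its members of height at most $N-2$. An exchange creates no new leaf addresses, so $T'$ is homogeneous. It contains every member of $T$ with fewer than $N$ words.

For $M=hM_1\cdots M_j$ in $T'$, put $M^\flat=h\,\mathrm{Arg}(B_1)\cdots\mathrm{Arg}(B_j)$, where $B_i$ is the set of leaves in $M_i$. Let $S=\{M^\flat:M\in T'\}$. This has the same yield as $T'$. Suppose that $M^\flat$ and $M'^\flat$ share a focus $(\alpha,\pi)$.

If $\alpha$ is inner, it enters arguments with the same code. These arguments are identical, and so are the two forms.

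If $\alpha=1^i2(02)^c$, then $(1^i2,\pi)$ is also a common focus, and exchange there has the same result. So we may assume that $\alpha$ is $1^i$ or $1^i2$. Then $(\alpha,\pi)$ is a focus of $M$ and $M'$ too, and exchange there gives some $M''\in T'$. Since $\mathrm{Arg}(B)$ depends only on $B$, the exchange between $M^\flat$ and $M'^\flat$ gives $M''^\flat\in S$. $\square$

We now analyze the long sentences. The idea is to give every possible head word a focus of its own, and to keep the arguments of the head from being constituents. By the choice of $r$, we can assign to the words $a\in V$ pairwise distinct pairs $(j_a,\pi_a)$, where $1\le j_a\le r$ and $\pi_a$ contains each of the digits 1 and 2 exactly $r$ times.

Write a string of length at least $N$ as $uv$, with $|u|=2r$ and $|v|=n\ge1$. Let $a$ be the $(r+1)$st word of $u$, and put $j=j_a$. We define a *long TLT* $M_{u,v}$ in three steps.

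1. *The tree.* Exactly one binary tree with $2r+1$ terminal positions has one of them at $\pi_a$, and this is its $(r+1)$st position. Put the words of $u$ in the first $2r$ positions, giving leaves $x_1,\dots,x_{2r}$. In the last position put the right comb $[v_1,[v_2,\dots,v_n]]$, with leaves $\ell_1,\dots,\ell_n$.

2. *The tail.* Mark $v_1$ as first and $v_n$ as last, obtaining marked words $e_1,\dots,e_n$. List the leaves of the comb in the rotated order $\ell_2,\dots,\ell_n,\ell_1$. Call them $y_1,\dots,y_n$, and let $c_1,\dots,c_n$ be the codes of their marked words. The tail is the term
$$x_{2r+1}=\uparrow^{c_1}\!\big(y_1(\uparrow^{c_2}(y_2(\cdots\uparrow^{c_n}y_n)))\big).$$

3. *The term.* For $2\le i\le j$ let $P_i=\{r+2-i,\ r+i\}$. Let $P_1$ consist of the remaining members of $\{1,\dots,2r+1\}$ other than $r+1$. Thus $P_1$ contains $1$ and $2r+1$. Let $G_i$ be the chain of the $x_l$ with $l\in P_i$, in increasing order, raised $c(u,i)$ times. Put $M_{u,v}=x_{r+1}G_1\cdots G_j$.

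The division of addresses into outer and inner applies to long TLTs as it does to flat ones.

**5 EXAMPLE** Let $r=2$, $j_a=2$ and $\pi_a=2121$, and let $t$ be the comb for $v$. The tree is $[x_1,[[x_2,[x_3,x_4]],t]]$ and the term is
$$x_3\;\big(\uparrow^{c(u,1)}(x_1x_5)\big)\;\big(\uparrow^{c(u,2)}(x_2x_4)\big).$$

**6 LEMMA** *If $S$ satisfies (c), then $T=S\cup\{M_{u,v}:uv\in L\}$ is homogeneous, has yield $L$, and has finitely many parts of speech.*

*Proof.* The yield is clearly $L$.

A long TLT has no outer foci except the root and the head. Indeed, each $G_i$ has leaves on both sides of the head but omits the head. Likewise, for $1\le i<j$ the term $x_{r+1}G_1\cdots G_i$ contains the first and last words of the sentence but not all of its words. None of these sets of leaves is a constituent.

Let $M,M'\in T$ share a focus $(\alpha,\pi)$. Exchange at the root is harmless, and if both TLTs belong to $S$ there is nothing to prove. So let $M$ be long and $\alpha$ nonempty.

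Suppose $\alpha$ is outer. Then the focus is the head of $M$, and $|\pi|=2r>N-2$. So $M'$ is long as well, and the focus is its head. The pair $(\alpha,\pi)=(1^{j_a},\pi_a)$ determines $a$, so the forms are equal.

Suppose $\alpha$ is inner. It reveals a code $c(u,i)$, so $M'$ is long and has the same prefix $u$. If $i\ne1$, the two arguments $G_i$ are identical and the forms are equal. If $i=1$, there are three cases.

- The address $\alpha$ ends in 1. The form is a single word, determined by $u$ or by the last code read along $\alpha$. The forms are equal.
- The address $\alpha$ ends in 2 and has not passed $y_1$. The form contains the whole comb, so the usage is determined by $u$ and the focus. The usages are equal.
- The address $\alpha$ ends in 2 and has passed $y_1$. In both TLTs the form contains $\ell_1$ but not $\ell_2$. The only such constituent is $\ell_1$ alone. Thus $\alpha$ has passed all the other leaves of the comb, and its codes spell $v_2\cdots v_n$. The usages are equal.

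Finally, only finitely many foci occur in $S$, or carry a form of a long TLT that contains one of $x_1,\dots,x_{2r}$ or the whole comb. At all other foci, every form is a single word raised a bounded number of times. There are finitely many sets of such forms. $\square$

The threshold $N$ cannot be lowered by more than five.

**7 PROPOSITION** *If $N\ge9$, there is a language over $V$ whose sentences all have length $N-6$ and which is not the yield of any homogeneous set of TLTs.*

*Proof.* Identify $V$ with $\mathbb Z/m\mathbb Z$ and put $n=N-6=2r-5$. Let $L$ consist of the strings of length $n$ with sum zero, and suppose that a homogeneous $T$ has yield $L$. Changing a single word of a sentence never gives a sentence. So at most one word serves as a head at any given focus $(1^j,\pi)$, and $1\le j\le n-1$.

Let $H_i$ be the set of words that head some member of $T$ from the $i$th position of the string. The address of the $i$th of $n$ leaves has at most $i-1$ digits 2 and at most $n-i$ digits 1. There are $\binom{n+1}{i}-1$ such addresses, so
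$$|H_i|<(2r-6)\binom{2r-4}{r-2}.$$
By the minimality of $r$,
$$m>(r-1)\binom{2r-2}{r-1}=(4r-6)\binom{2r-4}{r-2}.$$
Hence $|H_i|<m/2$ for every $i$.

Choose $w_i\notin H_i$ for $3\le i\le n$. The complements of $H_1$ and $H_2$ each have more than $m/2$ elements, so every residue is a sum $w_1+w_2$ with $w_1\notin H_1$ and $w_2\notin H_2$. We can therefore arrange that $w_1\cdots w_n\in L$. No word of this sentence can be its head, a contradiction. $\square$

## 4 Building the grammars

It remains to generate the set $T$ of Lemma 6 exactly. Using modal brackets as the cells of a tape is in the spirit of Carpenter (1999) and Moot (2002). Here we must also control every tree and every term.

**8 LEMMA** *If $L$ is context-sensitive and $S$ satisfies (c), then some grammar over a permitted logic generates exactly the set $T$ of Lemma 6.*

*Proof.* A *template* is either a member of $S$, or the common part of the TLTs $M_{u,v}$ for one $u\in V^{2r}$, with the comb and tail left open. There are finitely many templates. Each receives its own private atoms, modalities and rules, apart from the shared atoms $s$ and $p$.

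*Template types.* Each leaf $b$ of a template has modalities $b^-$ and $b^+$. If it is not the head, it also has an atom $q_b$. Its word receives the lexical type $\Diamond_{b^-}\Box_{b^+}A_b$, where $A_b$ is as follows.

- For the head, $A_b=(\cdots(s/C_j)\cdots)/C_1$. Here $C_i=\uparrow^cq_{b'}$, where $c$ is the code of the $i$th argument and $b'$ is the first leaf of its chain.
- For a leaf followed in its chain by a leaf $b'$, $A_b=q_b/q_{b'}$.
- For a leaf that ends its chain, $A_b=q_b$.
- For the leaf followed by the tail, there is one type $A_b=q_b/\uparrow^{c(e)}q_e$ for each marked word $e$ that may begin a tail, in the sense defined next.

*Tail types.* The rotated strings $e_2\cdots e_ne_1$ are described by local conditions:

- A word may begin the string unless it is marked first only.
- An unmarked word is followed by a word that is unmarked or marked last only.
- A word marked last only is followed by a word marked first only.
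- A word marked first, whether or not it is also marked last, ends the string.

For the template of $u$, each marked word $e$ has an atom $q_e$ and a modality $e$. There are three further modalities $g,f,f'$. The word underlying $e$ receives the type $\Diamond_e\Box_gq_e$ if $e$ is marked first. Otherwise it receives $\Diamond_e\Box_{f'}(q_e/\uparrow^{c(e')}q_{e'})$ for every $e'$ that may follow $e$.

*The template rule.* Each template has one rule that takes its tree to its deep structure. The left side is its word tree, with $\langle X_b\rangle_{b^-}$ at each leaf $b$. The right side is its deep structure, with $\langle X_b\rangle_{b^+}$ for $b$. If there is an open place for the comb or tail, a variable $Z$ fills it on both sides.

*Tape rules.* The language $\{v\in V^+:uv\in L\}$ is context-sensitive, so a linear bounded automaton accepts it (Kuroda, 1964). Write the state of the automaton in the scanned cell, and let an accepting run finish by sweeping across the tape. This gives a finite length-preserving rewriting system, whose rules rewrite one symbol or two adjacent symbols, such that
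$$uv\in L\iff e_1\cdots e_n\to^*gf^{\,n-1}.$$
We may assume that $g$ and $f$ occur in no left side, and that $f'$ does not occur at all. Make each tape symbol a modality. A rule $x\to x'$ becomes $\langle X\rangle_x\to\langle X\rangle_{x'}$. A rule $xy\to x'y'$ becomes the pair
$$[\langle X\rangle_x,\langle Y\rangle_y]\to[\langle X\rangle_{x'},\langle Y\rangle_{y'}],$$
$$[\langle X\rangle_x,[\langle Y\rangle_y,Z]]\to[\langle X\rangle_{x'},[\langle Y\rangle_{y'},Z]].$$

*Rotation rules.* Finally we add
$$[\langle X\rangle_g,\langle Y\rangle_f]\to[\langle Y\rangle_{f'},\langle X\rangle_g],$$
$$[\langle X\rangle_g,[\langle Y\rangle_f,Z]]\to[\langle Y\rangle_{f'},[\langle X\rangle_g,Z]].$$

All these rules are linear, so they preserve Cut-elimination and the subformula property (Moortgat, 1997). Each is licensed by a bracket, and no subformula has more than two modal operators prefixed to it. The logic is therefore permitted. It is also decidable, since the rules preserve the size of a structure. The hypotheses of Lemma 2 hold.

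Every member of $T$ is generated. For a member of $S$, apply its template rule. For $M_{u,v}$, first rewrite the brackets on the comb to $gf^{\,n-1}$, then move the first leaf to the end by the rotation rules, and then apply the template rule.

Conversely, let $M$ be generated. By Lemma 2 it is a plain term of type $s$, so its head has the head type of some template $\tau$. The private atoms force $M$ to use one type for each leaf of $\tau$, combined as in $\tau$. If $\tau$ is the template of $u$, they also force a tail whose marked words spell $e_2\cdots e_ne_1$ for some $v$. No other types are used. It remains to find where these occurrences lie in the word tree.

Consider a rewriting of the surface structure to $D(M)$. At every stage each leaf carries one bracket, and there are no other brackets. Only rules belonging to $\tau$ apply, and its template rule applies exactly once. The other rules change neither the shape of the structure nor the positions of the template leaves. So immediately after the template rule, the structure has the shape of $D(M)$, with the head at $1^j$. The right side of the rule also has the head at $1^j$, so the rule was applied at the root. Thus the word tree is that of $\tau$, with every template leaf in its intended place. If $\tau\in S$, we have $M=\tau$.

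Otherwise $Z$ matched a right comb consisting of the tail leaves. Both before and after the template rule, the other rules act on this comb as they would on a string. A rotation step involves only cells that tape rules cannot rewrite, so all rotation steps may be postponed until after the tape steps. They then turn a string without $f'$ into $f'^{\,n-1}g$. That string must have been $gf^{\,n-1}$, and the steps must have moved its first leaf to the end.

The comb therefore initially carried $e_1\cdots e_n$ in this order, and the tape rules rewrote it to $gf^{\,n-1}$. Hence $uv\in L$ and $M=M_{u,v}$. $\square$

This completes the proof of Proposition 3.

**9 COROLLARY** *Let $L\subseteq V^+$ be context-sensitive.*

*(i) If $L$ has no sentence shorter than $N$, it has a homogeneous grammar over a permitted logic, with finitely many parts of speech.*

*(ii) Whether $L$ has a homogeneous grammar over a permitted logic depends only on its sentences of length at most $2^{N-2}$, and can be decided from a context-sensitive grammar for $L$.*

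*Proof.* For (i), take $S=\emptyset$. For (ii), the existence of a homogeneous grammar is implied by (a) and implies (b), so it is equivalent to (c). There are finitely many candidates for $S$, and a flat TLT has at most $2^{N-2}$ words. Homogeneity of a finite set is decidable, as is membership in $L$. $\square$

## 5 Homogeneity in the base logic

Without structural rules, the arguments of the head must be constituents, and the picture changes. Let $\mathcal H$ be the least class of languages that contains $\emptyset$ and has the following closure property. If $K,K'\in\mathcal H$, if $H\subseteq V$, and if $X,Y\subseteq V^+$ are context-free, then
$$H\cup KY\cup XK'\in\mathcal H .$$
The coefficients $X$ and $Y$ need not themselves belong to $\mathcal H$.

Unfolding the definition, $L\in\mathcal H$ just when $L=L_\varepsilon$ in a system
$$L_d=H_d\cup L_{d1}Y_d\cup X_dL_{d2}\qquad(d\in\{1,2\}^*),\tag{1}$$
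where the coefficients are as above and everything is empty for sufficiently long $d$.

**10 PROPOSITION** *A language is the string language of a homogeneous NL grammar if and only if it belongs to $\mathcal H$.*

*Proof.* Let $T$ be the TLT language of a homogeneous NL grammar. A natural deduction of an application ends in a slash elimination, which divides the tree into its two daughters. By induction, a subterm at $1^j$ has a focus $(1^j,d)$ with $|d|=j$. It is a word or an application. In the second case its function and argument have the foci $(1^{j+1},d1)$ and $(1^j2,d2)$, or else $(1^{j+1},d2)$ and $(1^j2,d1)$.

Let $L_d$, $Y_d$ and $X_d$ be the sets of strings spelled by $T(1^j,d)$, $T(1^j2,d2)$ and $T(1^j2,d1)$ respectively. Let $H_d=L_d\cap V$. The inclusion from left to right in (1) has just been shown, and the converse follows by exchanging arguments. These sets are all empty once $j$ exceeds the number of arguments of every lexical type.

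A form at $(1^j2,d2)$ is deduced with a type $B$ that is a subformula of a lexical type. If $B$ occurs there in one sentence, any phrase of type $B$ can be put there. So $Y_d$ is a finite union of languages $\{w:w\text{ has type }B\}$. These are context-free by the theorem of Buszkowski (1986) that NL grammars generate only context-free languages. (To reduce to an atomic goal, add a fresh word of type $s'/B$ with $s'$ fresh, and take the left quotient by it.) The same holds for $X_d$.

Conversely, take a system (1). Choose grammars in Greibach normal form, with disjoint nonterminals, for its finitely many nonempty coefficients $X_d,Y_d$. Give each production $\rho$ its own atom $q_\rho$ and its own positive integer $c(\rho)$, and put $B_\rho=\uparrow^{c(\rho)}q_\rho$. If $\rho$ is $C\to aC_1\cdots C_k$, assign to $a$ all the types
$$(\cdots(q_\rho/B_{\rho_k})\cdots)/B_{\rho_1},$$
where each $\rho_i$ is a production for $C_i$. Apart from the raisings, this is the familiar lexicon of Bar-Hillel et al. (1960).

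Define sets of types by $\Theta_\varepsilon=\{s\}$ and
$$\Theta_{d1}=\{A/B_\rho: A\in\Theta_d,\ \rho\text{ a production for the start symbol of }Y_d\},$$
$$\Theta_{d2}=\{B_\rho\backslash A: A\in\Theta_d,\ \rho\text{ a production for the start symbol of }X_d\}.$$
Assign every type in $\Theta_d$ to every word in $H_d$.

Lemma 2 describes the generated TLTs. Each nonterminal $C$ has a set $F_C$ of forms. It consists of the terms $\uparrow^{c(\rho)}(aM_1\cdots M_k)$, with their left-branching combinations of subtrees, where $\rho$ is a production $C\to aC_1\cdots C_k$ and $M_i\in F_{C_i}$. A sentence is a word of some $H_d$ applied, along the path $d$, to arbitrary forms for the corresponding coefficients. The yield is therefore $L_\varepsilon$.

A focus determines which forms may stand in it, whatever the rest of the usage. At $(1^j,d)$ these are the forms built for $L_d$. If the focus lies in an argument of the head, the tree address determines the coefficient. Thereafter each completed run of raisings in the term address determines a production, and hence the nonterminals governing its arguments. If the address stops after $c\ge0$ raisings at a nonterminal $C$, the admissible forms are those $M$ with $\uparrow^cM\in F_C$. Otherwise it stops at a partial application $aM_1\cdots M_i$ of a known production, and all choices of $M_l\in F_{C_l}$ are admissible. So the grammar is homogeneous. $\square$

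**11 EXAMPLE** If $X$ is context-free and $\#$ is a word, then $X\#\in\mathcal H$. A full stop thus gives every context-free language a homogeneous NL grammar.

On the other hand, no language that differs finitely from $a^+\cup b^+\cup c^+$ belongs to $\mathcal H$. Its sentences of length at least two would form a union of two products of subsets of $V^+$. One product $PQ$ would contain infinitely many strings from each of two summands, say $a^+$ and $b^+$. Then $P$ and $Q$ would each meet both summands, and one of them would have infinitely many strings in $a^+$. So $PQ$ would contain infinitely many mixed strings. By Corollary 9, a multimodal logic removes this obstruction once finitely many sentences are deleted.

The definition of $\mathcal H$ bounds neither the depth of the system nor the complexity of its context-free coefficients. For regular languages both difficulties can be overcome. We replace the coefficients by maximal ones, as in the factor theory of Conway (1971), and then apply a well-quasi-ordering. The latter is a known method for language inequalities (Kunc, 2005), although here the system of equations is itself unknown.

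**12 PROPOSITION** *It is decidable whether a regular language, given by a finite automaton, has a homogeneous NL grammar. The same question for context-free languages, given by grammars, is undecidable.*

For any choice of coefficients, define left and right contexts by $P_\varepsilon=R_\varepsilon=\{\varepsilon\}$ and
$$P_{d1}=P_d,\quad R_{d1}=Y_dR_d,\qquad P_{d2}=P_dX_d,\quad R_{d2}=R_d .$$
Put $E_d=P_dH_dR_d$. A system (1) defines the language $\bigcup_dE_d$, and every string in $E_d$ has length greater than $|d|$.

Let $L\subseteq V^+$ be accepted by a complete deterministic automaton with states $Q$, initial state $q_0$ and final states $F$. For $U,U'\subseteq Q$, define the regular language
$$[U,U']=\{x\in V^+:U\cdot x\subseteq U'\}.$$
Then $[U,U'][U',U'']\subseteq[U,U'']$.

A *plan* assigns subsets $U_d,W_d$ of $Q$ to every $d\in\{1,2\}^*$, subject to
$$U_\varepsilon=\{q_0\},\quad W_\varepsilon=F,\quad U_{d1}=U_d,\quad W_{d2}=W_d .$$
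Its coefficients are
$$H_d=V\cap[U_d,W_d],\qquad X_d=[U_d,U_{d2}],\qquad Y_d=[W_{d1},W_d].$$
By induction, $q_0\cdot P_d\subseteq U_d$ and $W_d\cdot R_d\subseteq F$. Hence $E_d\subseteq L$ for every plan. A plan is *complete* if $\bigcup_dE_d=L$.

**13 LEMMA** *If the regular language $L$ belongs to $\mathcal H$, it has a complete plan. Every complete plan satisfies $\bigcup_{|d|\le n}E_d=L$ for some $n$.*

*Proof.* Given a system (1) for $L$, put $U_d=q_0\cdot P_d$ and $W_d=\{q:q\cdot R_d\subseteq F\}$. This is a plan. Its coefficients $X_d,Y_d$ include the given ones by definition. Its coefficient $H_d$ includes the given one because $P_dH_dR_d\subseteq L$. So the plan is complete.

Now take any plan. Along the path to $d$, let $\sigma_d=(U^1,\dots,U^i)$ list the sets $U$ chosen at the steps labeled 2. Let $\tau_d=(W^1,\dots,W^j)$ list the sets $W$ chosen at the steps labeled 1. Then
$$P_d=[\{q_0\},U^1]\cdots[U^{i-1},U^i],\qquad R_d=[W^j,W^{j-1}]\cdots[W^1,F].$$

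Write $d\preceq d'$ if $\sigma_d$ is a subsequence of $\sigma_{d'}$, the two are both empty or end in the same set, and the same holds for $\tau_d$ and $\tau_{d'}$. The embeddings can then be chosen to match last members. Merging adjacent factors gives $P_{d'}\subseteq P_d$ and $R_{d'}\subseteq R_d$. Also $H_{d'}=H_d$. So $E_{d'}\subseteq E_d$.

The subsequence order over a finite alphabet is a well-quasi-order (Higman, 1952). Finite products of well-quasi-orders are well-quasi-orders, and so are their refinements by an equivalence of finite index. Thus $\preceq$ is a well-quasi-order, and there is a finite set of nodes such that every node lies above one of them. Their languages $E_d$ already exhaust the union. $\square$

*Proof of Proposition 12.* An *$n$-plan* is the restriction of a plan to the nodes of length at most $n$. There are finitely many $n$-plans, and each determines a regular language $\bigcup_{|d|\le n}E_d$, for which an automaton can be computed. Call an $n$-plan *adequate* if this language contains all sentences of $L$ of length at most $n+1$. For $n=0,1,2,\dots$, do the following.

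1. If the language of some $n$-plan equals $L$, answer yes.
2. If no $n$-plan is adequate, answer no.

A positive answer exhibits a system (1) for $L$, so it is correct by Proposition 10. A negative answer is correct by Lemma 13, since every restriction of a complete plan is adequate.

Suppose the procedure never answers no. Restrictions of adequate $n$-plans are adequate, so König's lemma supplies a plan all of whose restrictions are adequate. This plan is complete. By Lemma 13, the procedure eventually answers yes.

For the second claim we reduce from the undecidable question whether a context-free $K\subseteq\Sigma^+$ equals $\Sigma^+$. Let $\#,a,b,c$ be fresh words, and put $\Gamma=\Sigma\cup\{\#\}$ and $\Delta=\{a,b,c\}$. The context-free language
$$K'=\Sigma^*\cup\Sigma^*\#\big((K\cup\{\varepsilon\})\#\big)^*\Sigma^*$$
consists of the strings over $\Gamma$ with no factor $\#w\#$ for $w\in\Sigma^+\setminus K$. Put
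$$L=\Delta K'\Delta\ \cup\ \bigcup_{x\in\Delta}x\Gamma^*x .$$
If $K=\Sigma^+$, then $L=(\Delta\Gamma^*)\Delta\in\mathcal H$.

Otherwise choose $w\in\Sigma^+\setminus K$ and put $z=\#w\#\#w\#$. If $L\in\mathcal H$, two of the sentences $aza,bzb,czc$ lie in the same product at the root of (1). Say they are divided there as $(xz_1)(z_2x)$ and $(yz_3)(z_4y)$, with $x\ne y$. Then $xz_1z_4y$ and $yz_3z_2x$ belong to $L$. But $z_1$ or $z_2$ contains $\#w\#$, so one of these two strings does not belong to $L$. Hence $L\in\mathcal H$ if and only if $K=\Sigma^+$. $\square$

We have not determined the complexity of the procedure for regular languages. Nor have we treated finite illustratability, or fixed a single multimodal logic for all languages. Our results do show where a defense of Fulop's conjecture must rest. As long as the logic is free to vary, homogeneity excludes a context-sensitive set of sentences only on account of finitely many strings, even if the parts of speech are required to be finite in number. Any stronger prediction must come from finite illustratability, from a narrower choice of logic such as NL, or from independent evidence about the trees and terms.

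## Bibliography

Bar-Hillel, Y., C. Gaifman, and E. Shamir (1960). On categorial and phrase-structure grammars. *Bulletin of the Research Council of Israel*, **9F**:1–16.

Buszkowski, W. (1986). Generative capacity of nonassociative Lambek calculus. *Bulletin of the Polish Academy of Sciences, Mathematics*, **34**:507–516.

Carpenter, B. (1999). The Turing-completeness of multimodal categorial grammars. In J. Gerbrandy, M. Marx, M. de Rijke, and Y. Venema, eds., *JFAK: Essays Dedicated to Johan van Benthem on the Occasion of his 50th Birthday*. ILLC, University of Amsterdam.

Conway, J. H. (1971). *Regular Algebra and Finite Machines*. Chapman and Hall, London.

Fulop, S. A. (2003). Discovering a new class of languages. In *Proceedings of Mathematics of Language 8*.

Fulop, S. A. (2010). Grammar induction by unification of type-logical lexicons. *Journal of Logic, Language and Information*, **19**:353–381.

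Gécseg, F. and M. Steinby (1984). *Tree Automata*. Akadémiai Kiadó, Budapest.

Higman, G. (1952). Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society (3)*, **2**:326–336.

Kunc, M. (2005). Regular solutions of language inequalities and well quasi-orders. *Theoretical Computer Science*, **348**:277–293.

Kuroda, S.-Y. (1964). Classes of languages and linear-bounded automata. *Information and Control*, **7**:207–223.

Lambek, J. (1961). On the calculus of syntactic types. In R. Jakobson, ed., *Structure of Language and its Mathematical Aspects*, pp. 166–178. American Mathematical Society, Providence, RI.

Martens, W., F. Neven, and T. Schwentick (2008). Deterministic top-down tree automata: past, present, and future. In J. Flum, E. Grädel, and T. Wilke, eds., *Logic and Automata: History and Perspectives*. Amsterdam University Press.

Moortgat, M. (1997). Categorial type logics. In J. van Benthem and A. ter Meulen, eds., *Handbook of Logic and Language*. Elsevier.

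Moot, R. (2002). *Proof Nets for Linguistic Analysis*. Ph.D. thesis, Utrecht University.

Moot, R. (2026). Type-logical grammars and formal languages. arXiv:2611.12618.

Virágh, J. (1981). Deterministic ascending tree automata I. *Acta Cybernetica*, **5**:33–42.
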